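\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Aset}{\mathscr{A}}
\newcommand{\Oset}{\mathscr{O}}
\newcommand{\WCDFP}{\mathrm{WCDFP}}

\begin{document}
\title{Correcting the Critical-Instant Bound on Deadline Failure Probability by a Factor Independent of the Number of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With random execution times, the value $\rho$ computed at the critical instant can underestimate the Worst-Case Deadline Failure Probability (WCDFP). The busy-period analysis of Liu, Jiang, Mu, Yi and Guan repairs this, but its correction can grow with the number of tasks and with their period ratios. We remove both dependences. We consider constrained-deadline sporadic tasks under preemptive fixed priorities on one processor, with independent execution times and with late jobs aborted. If the higher-priority tasks have mean utilization $U<1$, the WCDFP is at most $(4+6/(1-U))\rho$. For any utilization it is at most $(2+36\lceil\log_4(D/c)\rceil)\rho$, where $D$ is the deadline of the analyzed task and $c\le D$ its smallest execution time. A matching construction shows that both factors are optimal up to constants.
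\end{abstract}

\section{Introduction}

Probabilistic scheduling analysis describes execution times by distributions and bounds the chance that a job is late. For sporadic tasks the bound must cover every legal choice of release times. The quantity to be bounded is the Worst-Case Deadline Failure Probability (WCDFP).

Deterministic fixed-priority analysis only needs the critical instant, at which all tasks release together \cite{LL}. Early probabilistic analyses computed a value $\rho$ from the same scenario \cite{MC,CC}. Chen, G\"unzel, von der Br\"uggen and Chen \cite{CGBC} showed that the WCDFP can exceed $\rho$, and gave two safe bounds that enlarge the workload. Liu, Jiang, Mu, Yi and Guan \cite{LJMYG} keep the workload unchanged and instead pay up to $\rho$ for each possible start of the busy period. Their number of starting points is at least the number of tasks, and is unbounded already for three tasks.

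This paper shows that the correction need not grow with either number. We use the model of \cite{LJMYG}: one processor, constrained deadlines, independent execution times, and abortion of late jobs. For the task of $k$-th highest priority, with deadline $D_k$ and smallest execution time $c\le D_k$, we prove
\begin{equation}\label{e:main}
\WCDFP_k\le\min\Big\{4+\frac{6}{1-U},\ \ 2+36\Big\lceil\log_4\frac{D_k}{c}\Big\rceil\Big\}\,\rho .
\end{equation}
Here $U$ is the mean utilization of the higher-priority tasks, and the first entry is omitted if $U\ge1$. Thus, when $U$ is bounded away from $1$, the critical instant is safe up to a constant factor, whatever the number of tasks, their periods and their distributions. The proof charges a deadline miss to the most recent overloaded time frame. A frame is overloaded with probability at most $2\rho$, however many busy periods could start in it. It then remains to bound how long the effect of an overload lasts.

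We evaluate the result analytically. Both entries of (\ref{e:main}) have the optimal order, even when the number of tasks is also taken into account. There are also task sets on which the bounds of \cite{CGBC,LJMYG} all approach $1$ while ours is arbitrarily small.

\section{System model and definitions}

Time is discrete, and \emph{slot} $u$ is the interval $[u,u+1)$. Sporadic tasks $\tau_1,\tau_2,\dots$, listed from highest to lowest priority, are scheduled preemptively on one processor. Task $\tau_i$ has a minimum inter-arrival time $T_i$ and a relative deadline $D_i\le T_i$. Its jobs have execution times distributed as $\C_i$, which takes finitely many positive integer values. The execution times of all jobs are mutually independent. A job is \emph{pending} from its release until it completes or reaches its deadline, when it is aborted. In each slot the pending job of highest priority executes.

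A \emph{release time pattern} gives each task a sequence of release times, starting at some finite time and at least $T_i$ apart. The pattern does not depend on the execution times.

\begin{definition}
$\WCDFP_k$ is the supremum, over all release time patterns and all jobs of $\tau_k$, of the probability that the job misses its deadline.
\end{definition}

We analyze $\tau_k$ for some $k\ge2$. Let $c$ be the smallest value of $\C_k$, and assume $c\le D_k$. With $\C_{i,j}$ denoting independent copies of $\C_i$, put
\[
S(t)=\sum_{i<k}\sum_{j=1}^{\lceil t/T_i\rceil}\C_{i,j},\qquad
\rho_t=\prob(\C_k+S(t)>t),\qquad
\rho=\min_{1\le t\le D_k}\rho_t,\qquad
U=\sum_{i<k}\frac{\E[\C_i]}{T_i}.
\]
We write $y^+=\max(y,0)$.

\section{Review of Existing Results}

The following example, of the kind found in \cite{CGBC}, shows that $\rho$ is unsafe. Two tasks have period and deadline $4$. Let $\C_2=3$, and let $\C_1$ be $3$ with probability $p$ and $1$ otherwise. Then $\rho=\rho_4=p$. Release $\tau_1$ at times $0$ and $4$, and $\tau_2$ at time $2$. The job of $\tau_2$ is late if either job of $\tau_1$ is long, which has probability $2p-p^2$.

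The two safe bounds of \cite{CGBC} modify $S(t)$ in the definition of $\rho$.
\begin{itemize}
\item \textbf{Carry-in} counts $\lceil(t+D_i)/T_i\rceil$ jobs of $\tau_i$.
\item \textbf{Inflation} draws $\lceil(t+\sum_{j=i}^{k-1}D_j)/T_i\rceil$ copies of $\C_i$ and counts the largest $\lceil t/T_i\rceil$ of them.
\end{itemize}

The \textbf{Busy-period} bound is the main result of \cite{LJMYG}. Let $\mathrm{BW}$ be the length, computed without abortion, of the busy period in which one job of $\tau_k$ and periodic jobs of $\tau_1,\dots,\tau_{k-1}$ start together. Let $N_k=1$ and $N_i=\lceil\sum_{j=i}^{k-1}D_j/T_i\rceil$ for $i<k$. For $i\le k$ and $1\le j\le N_i$, let $\beta_{ij}=\prob(\mathrm{BW}\ge(j-1)T_i+D_k)$. Theorem 5 of \cite{LJMYG} states that
\begin{equation}\label{e:old}
\WCDFP_k\le\sum_{\beta_{ij}<\rho}\beta_{ij}+1-(1-\rho)^m,
\end{equation}
where $m$ is the number of pairs with $\beta_{ij}\ge\rho$. The proofs of our upper bounds do not use these results.

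\section{New Analysis}

Fix a release time pattern and a job of $\tau_k$, the \emph{analyzed job}. Shift time so that it is released at $0$, and write $\C_k$ for its execution time. Fix integers $1\le\gamma<t\le D_k$ and put
\[
\sigma=\prob(S(t)>t-\gamma).
\]
We first arrange the higher-priority jobs into independent, identically distributed frames of length $t$. We then bound the probability that a frame is overloaded. Finally we bound, in two ways, the probability that an old overload causes the miss.

\subsection{Preparation}

For $i<k$ let $n_i=\lceil t/T_i\rceil$. Number the jobs of $\tau_i$ consecutively, so that those released before $0$ are $-1,-2,\dots$ going backwards and the others are $0,1,\dots$. Let $r_{i,j}$ be the release time of job $j$. For every unused index $j<n_i$, add a fictitious job. It has an independent execution time distributed as $\C_i$, has $r_{i,j}=\infty$, and never executes.

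\begin{definition}
For $0\le j<n_i$ and $f\ge0$, job $j-fn_i$ of $\tau_i$ has the \emph{virtual release time} $\min(r_{i,j},t-1)-ft$. It belongs to \emph{frame} $f$, the interval $[-ft,-ft+t)$.
\end{definition}

Frame $0$ is $[0,t)$, and larger indices lie further in the past. Every frame contains $n_i$ jobs of $\tau_i$ at the same offsets, so the frames are i.i.d. Jobs with index at least $n_i$ are released at or after $t$ and need no virtual release time. Virtual times are only used for accounting and do not change the schedule.

\begin{lemma}\label{l:virtual}
Let $J$ be a real job of $\tau_i$, $i<k$, with release time $r<t$ and virtual release time $v$. If $r\ge0$, then $v=r$. If $r<0$, then $r\le v<0$. If $r<0$ and $J$ executes at or after a time $u\le0$, then $v\ge u-t$.
\end{lemma}
\begin{proof}
The first claim holds by definition. Real jobs whose indices differ by $n_i$ are released at least $n_iT_i\ge t$ apart. So for $0\le j<n_i$, a real job $j-n_i$ is released no later than $\min(r_{i,j}-t,-1)$, its virtual release time. Going back in steps of $n_i$ gives the second claim.

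For the third claim, if $J$ belongs to frame $1$, then $v\ge-t\ge u-t$. Otherwise the job $n_i$ positions after $J$ is real and is released before $0$. It is released after $u$, because $D_i\le T_i$. Its virtual release time $v+t$ therefore exceeds $u$.
\end{proof}

For $0\le i<k$, \emph{level} $i$ consists of $\tau_1,\dots,\tau_i$. Let $A_i[u,v)$ be the total execution time of the level-$i$ jobs with virtual release in $[u,v)$. If frame $f$ is $[a,b)$, define
\[
S_i^f=A_i[a,b),\qquad
Q_i^f=\max_{a\le u\le b}\big(A_i[u,b)-(b-u)\big),\qquad
V_i^f=S_i^f-Q_i^f=\min_{a\le u\le b}\big(A_i[a,u)+b-u\big).
\]
A queue that starts the frame empty and receives this work would serve $V_i^f$ and leave $Q_i^f$. All three quantities are nondecreasing in $i$ and vanish for $i=0$, and $0\le V_i^f\le t$. \emph{We omit the subscript when $i=k-1$.} Each $S^f$ is distributed as $S(t)$.

\begin{definition}
For $u\le0$, the \emph{backlog} $Z_i(u)$ is the processor time ever received by level-$i$ jobs with virtual release before $u$, minus the processor time received by level $i$ before $u$. For $f\ge1$, $Z_i^f$ is its value at the end of frame $f$.
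\end{definition}

The backlog may be negative. It is a sum of one term per task. The term of a task is at most the time received from $u$ onwards by its jobs with virtual release before $u$.

Part (i) of the next lemma is Lindley's recursion \cite{Lindley} in the form of an inequality. Part (iii) uses the idea from \cite{CGBC}, also used in \cite{LJMYG}, of stepping back to the release of a pending job one priority level at a time.

\begin{lemma}\label{l:backlog}
The following hold for all execution times and all $f\ge1$.
\begin{itemize}
\item[(i)] For $u\le v\le0$,
\[
Z_i(v)\le\max\Big\{Z_i(u)+A_i[u,v)-(v-u),\ \max_{u\le w\le v}\big(A_i[w,v)-(v-w)\big)\Big\}.
\]
The first entry can be dropped unless level $i$ occupies all of $[u,v)$.
\item[(ii)] $Z_j^f-Z_i^f\le S_j^f-S_i^f$ for $i<j<k$.
\item[(iii)] $Z_{i+1}^f\le\max\{Q_{i+1}^f,\ Z_i^{f+1}+S_{i+1}^f-t\}$ for $i<k-1$.
\item[(iv)] If the analyzed job misses its deadline, then $Z^1+V^0+\C_k>t$.
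\end{itemize}
\end{lemma}
\begin{proof}
(i) If level $i$ executes in slot $w<0$, then $Z_i(w+1)\le Z_i(w)+A_i[w,w+1)-1$. Otherwise no level-$i$ job is pending in that slot. Every real level-$i$ job with virtual release at most $w$ has then been released, by Lemma~\ref{l:virtual}, and never executes again. Hence $Z_i(w+1)\le0$. Sum the first inequality over the slots that follow the last slot of the second kind, or over all of $[u,v)$ if there is no such slot.

(ii) Let frame $f$ be $[a,b)$. By Lemma~\ref{l:virtual}, a job with virtual release before $b$ that executes at or after $b$ belongs to frame $f$. So the term of each task in the backlog at $b$ is at most its work in frame $f$.

(iii) We find $v\in[a,b]$ with $Z_{i+1}(v)\le Z_i(v)$. If no job of $\tau_{i+1}$ with virtual release before $b$ executes at or after $b$, take $v=b$. Otherwise let $J$ be such a job and $v$ its virtual release time, so $v\ge a$ by Lemma~\ref{l:virtual}. Earlier jobs of $\tau_{i+1}$ reach their deadlines by the release of $J$, hence by $v$. Later jobs are released after $b$, so none has a virtual release before $b$. The term of $\tau_{i+1}$ in the backlog at $v$ is thus at most $0$, as required. Now apply (i) to level $i$ on $[a,v)$ and to level $i+1$ on $[v,b)$, and use $A_i\le A_{i+1}$.

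(iv) The higher-priority jobs released before $0$ receive exactly $Z^1$ slots from time $0$ onwards. For each $u\in[0,t]$, level $k-1$ therefore occupies at most $Z^1+A[0,u)+t-u$ slots of $[0,t)$. The minimum over $u$ is $Z^1+V^0$. If the analyzed job is late, it receives all other slots of $[0,t)$, and there are fewer than $\C_k$ of them.
\end{proof}

\begin{definition}
For $f\ge1$, the \emph{excess} and the \emph{slack} of level $i$ in frame $f$ are
\[
e_i^f=(Z_i^f-Q_i^f)^+,\qquad x_i^f=t-Q_i^{f+1}-V_i^f .
\]
\end{definition}

The slack $x_i^f$ depends only on frames $f$ and $f+1$. It is nonincreasing in $i$, and $x_0^f=t$.

\begin{lemma}\label{l:excess}
For $f\ge1$:
\begin{itemize}
\item[(a)] $e_i^f\le(e_i^{f+1}-x_i^f)^+$, and if $e_i^f>0$, then level $i$ occupies all of frame $f$;
\item[(b)] $e_j^f\le t$, and $e_j^f\le e_i^f+x_i^f-x_j^f$ for $i<j<k$;
\item[(c)] $e_{i+1}^f\le(e_i^{f+1}-x_{i+1}^f)^+$ for $i<k-1$.
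\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{l:backlog}(i) to frame $f$ and subtract $Q_i^f$. Lemma~\ref{l:backlog}(ii) gives $e_j^f\le e_i^f+V_j^f-V_i^f$. This is at most $t$ when $i=0$, and $V_j^f-V_i^f\le x_i^f-x_j^f$, which proves (b). For (c), subtract $Q_{i+1}^f$ in Lemma~\ref{l:backlog}(iii) and use $Z_i^{f+1}\le e_i^{f+1}+Q_{i+1}^{f+1}$.
\end{proof}

Define the \emph{overload events}
\[
\Oset_0=\{Q^1+V^0+\C_k>t\},\qquad \Oset_f=\{x^f<\gamma\}=\{Q^{f+1}+V^f>t-\gamma\}\quad(f\ge1).
\]
For $g\ge1$, let $\Aset_g$ be the event that the analyzed job is late, $\Oset_g$ occurs, and none of $\Oset_0,\dots,\Oset_{g-1}$ occurs. These events take the place of the partition by starting points in \cite{LJMYG}.

\begin{lemma}\label{l:cover}
A deadline miss implies $\Oset_0$ or one of the events $\Aset_g$. On $\Aset_g$ we have $Z^1>Q^1$, and level $k-1$ occupies all of frames $1,\dots,g$.
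\end{lemma}
\begin{proof}
Suppose the job is late and $\Oset_0$ fails. Then $Z^1>Q^1$ by Lemma~\ref{l:backlog}(iv), so $e^1>0$. If $e^f>0$ and $\Oset_f$ fails, Lemma~\ref{l:excess}(a) gives $e^{f+1}>0$. But $e^f=0$ once frame $f$ ends before the first real release. Hence some $\Oset_g$ occurs. For the least such $g$, all of $e^1,\dots,e^g$ are positive, and Lemma~\ref{l:excess}(a) completes the proof.
\end{proof}

\subsection{Bounding the Probability of an Overload}

The sum $Q^{f+1}+V^f$ involves a maximum over all starting points in frame $f+1$. We show that this costs only a factor of two.

We need a weighted variant of Kleitman's diameter theorem, for which we claim no novelty. The proof uses his compression argument \cite{K1} and the Harris--Kleitman inequality \cite{Harris,K2}. The latter says that an upward closed family $\mathcal U$ and a downward closed family $\mathcal F$ of subsets of $[t]=\{1,\dots,t\}$ satisfy $|\mathcal U\cap\mathcal F|\le2^{-t}|\mathcal U||\mathcal F|$.

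\begin{lemma}\label{l:diam}
Let $w_1,\dots,w_t\ge0$ and $w(I)=\sum_{l\in I}w_l$. Let $R$ be real, and let $\mathcal F$ be a family of subsets of $[t]$ with $w(I\triangle J)<2R$ for all $I,J\in\mathcal F$, including $I=J$. Then $|\mathcal F|\le2\,|\{I\subseteq[t]:w(I)<R\}|$.
\end{lemma}
\begin{proof}
Fix $l$ and replace each $I\in\mathcal F$ by $I\setminus\{l\}$ whenever the latter is not already in $\mathcal F$. This preserves $|\mathcal F|$. The distance between $I$ and $J$ can grow only if both contain $l$ and just one, say $I$, is replaced. Then $J\setminus\{l\}\in\mathcal F$, and the new distance is $w(I\triangle(J\setminus\{l\}))<2R$. So the hypothesis is preserved too. Repeating this until nothing changes, we may assume that $\mathcal F$ is downward closed.

Call $I\in\mathcal F$ heavy if $w(I)\ge R$, and let $\mathcal U$ consist of all supersets of heavy sets. By hypothesis, no two heavy sets are disjoint. So $\mathcal U$ never contains a set together with its complement, and $|\mathcal U|\le2^{t-1}$. By the Harris--Kleitman inequality, at most half of $\mathcal F$ is heavy.
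\end{proof}

Let $s_1,\dots,s_t$ be independent random variables with finitely many values, and let $s'_1,\dots,s'_t$ be an independent copy. Put
\begin{equation}\label{e:walk}
W=\sum_{l=1}^t s_l,\qquad H=\max_{0\le p\le t}\sum_{l\le p}s_l,
\end{equation}
and define $W'$ and $H'$ from the copy in the same way.

\begin{lemma}\label{l:two}
For every real $z$, $\prob(H+W'-H'>z)\le\prob(\max(W,W')>z)$.
\end{lemma}
\begin{proof}
Condition on the unordered pairs $\{s_l,s'_l\}$, written as $\{\alpha_l,\alpha_l-w_l\}$ with $w_l\ge0$. Let $\alpha=\sum_l\alpha_l$. The conditional law is obtained by choosing $I\subseteq[t]$ uniformly and giving $s_l$ the smaller value exactly when $l\in I$. Then $W=\alpha-w(I)$, and $W+W'$ does not depend on $I$. If $W+W'>2z$, the event on the right is certain, so assume $W+W'\le2z$.

Let $\Phi(I)$ be the value of $H+W'-H'$, and note that $W'-H'=\min_q\sum_{l>q}s'_l$. Take sets $I$ and $J$, and let $p$ and $q$ attain the maximum $H$ for $I$ and $J$ respectively. By symmetry assume $p\le q$. Then
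\[
\Phi(I)+\Phi(J)\le\sum_{l\le p}s_l(I)+\sum_{l>q}s'_l(I)+\sum_{l\le q}s_l(J)+\sum_{l>p}s'_l(J).
\]
Coordinate $l$ contributes $s_l(I)+s_l(J)$ if $l\le p$, contributes $s_l(J)+s'_l(J)$ if $p<l\le q$, and contributes $s'_l(I)+s'_l(J)$ if $l>q$. In each case this is at most $2\alpha_l$, and it equals $2\alpha_l-w_l$ if $l\in I\triangle J$. Hence
\[
\Phi(I)+\Phi(J)\le2\alpha-w(I\triangle J).
\]
Lemma~\ref{l:diam} thus applies to $\{I:\Phi(I)>z\}$ with $R=\alpha-z$. Under the conditional law it gives $\prob(\Phi>z)\le2\prob(W>z)$. The events $W>z$ and $W'>z$ are equally likely, and they are disjoint because $W+W'\le2z$. This proves the conditional inequality, and averaging proves the lemma.
\end{proof}

\begin{theorem}\label{t:overload}
$\prob(\Oset_0)\le1-(1-\rho_t)^2\le2\rho_t$, and $\prob(\Oset_f)\le2\sigma$ for $f\ge1$.
\end{theorem}
\begin{proof}
Let $s_l+1$ be the work with virtual release in the $l$-th last slot of frame $f+1$, and define $s'_l$ from frame $f$ likewise. Then $H=Q^{f+1}$, $H'=Q^f$ and $W'=S^f-t$. Lemma~\ref{l:two} gives
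\[
\prob(Q^{f+1}+V^f\le y)\ge\prob(S(t)\le y)^2\qquad\text{for all real $y$ and all $f\ge0$.}
\]
For $f\ge1$ take $y=t-\gamma$. For $f=0$ condition on $\C_k$, take $y=t-\C_k$, and apply Jensen's inequality.
\end{proof}

\subsection{Bounding $\prob(\Aset_g)$ Based on Utilization}

On $\Aset_g$, the processor stays busy from the overload up to time $0$. We derive a necessary condition for this that involves only frames $1,\dots,g-1$, and is therefore independent of $\Oset_g$.

Let $\C_{i,-j}$ be the execution time of job $-j$ of $\tau_i$, real or fictitious. For $m\ge0$ put
\[
Y_m=\sum_{i<k}\ \sum_{j=3}^{\lceil mt/T_i\rceil+1}\C_{i,-j},\qquad
\nu=\min\{m\ge1:Y_m\le(m-2)t\},
\]
with $\nu=\infty$ if there is no such $m$. The process $Y_m$ starts at $0$, is nondecreasing, and has independent increments. Task $\tau_i$ contributes at most $mt/T_i$ terms, so $\E[Y_m]\le Umt$.

\begin{lemma}\label{l:nu}
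$\prob(\Aset_g)\le2\sigma\,\prob(\nu>g-2)$ for every $g\ge1$.
\end{lemma}
\begin{proof}
For $g\le2$ this follows from Theorem~\ref{t:overload}. Let $g\ge3$ and $1\le m\le g-2$, and suppose $\Aset_g$ occurs. By Lemma~\ref{l:cover}, the higher-priority jobs released before $0$ receive $mt+Z^1$ slots from time $-mt$ onwards.

Task $\tau_i$ releases at most $\lceil mt/T_i\rceil$ jobs in $[-mt,0)$, and at most one earlier job is pending at $-mt$. So only its jobs $-1,\dots,-(\lceil mt/T_i\rceil+1)$ can receive these slots. Jobs $-1$ and $-2$ lie within frames $1$ and $2$. Therefore
\[
mt+Z^1\le S^1+S^2+Y_m=Q^1+(V^1+Q^2)+V^2+Y_m\le Q^1+2t+Y_m,
\]
where we used $V^2\le t$ and the failure of $\Oset_1$. As $Z^1>Q^1$, we get $Y_m>(m-2)t$. Hence $\Aset_g\subseteq\Oset_g\cap\{\nu>g-2\}$.

Since $\lceil mt/T_i\rceil+1\le(m+1)n_i$, the variable $Y_m$ depends only on frames $1,\dots,m+1$. So $\{\nu>g-2\}$ depends only on frames $1,\dots,g-1$, whereas $\Oset_g$ depends only on frames $g$ and $g+1$. The claim follows from independence and Theorem~\ref{t:overload}.
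\end{proof}

\begin{theorem}\label{t:util}
If $U<1$, then $\sum_{g\ge1}\prob(\Aset_g)\le2\sigma\big(1+\frac{3}{1-U}\big)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:nu}, the sum is at most $2\sigma(1+\E[\nu])$. For $n\ge1$ let $\eta=\min(\nu,n)$. By the definition of $\nu$, we have $Y_\eta\ge Y_{\eta-1}>(\eta-3)t$. Optional stopping of the martingale $Y_m-\E[Y_m]$ at the bounded time $\eta$ gives $\E[Y_\eta]\le Ut\,\E[\eta]$. Thus $(1-U)\E[\eta]\le3$. Letting $n\to\infty$ gives $\E[\nu]\le3/(1-U)$.
\end{proof}

\subsection{Bounding $\prob(\Aset_g)$ Based on Priority Levels}

A frame that is not overloaded may have only $\gamma$ units of slack, so Lemma~\ref{l:excess}(a) alone allows an excess to last about $t/\gamma$ frames. Abortion removes it much sooner. Levels with much slack lose their excess quickly, by Lemma~\ref{l:excess}(a). The next level follows one frame later, by part (c). The remaining tasks can hold little excess, by part (b). Together these facts shrink the excess by a constant factor within a constant expected number of frames.

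Let $h=\lceil\log_4(t/\gamma)\rceil\ge1$. For $1\le r\le h$ put $\theta_r=t/4^r$. Let $i_r$ be the largest level $i\in\{0,\dots,k-1\}$ with $\prob(x_i^1\ge\theta_r)\ge2/3$. Level $0$ always qualifies.

Consider a procedure that reads vectors $(x_0,\dots,x_{k-1})$ one at a time and runs through stages $r=1,\dots,h$. Stage $r$ has two steps.
\begin{itemize}
\item Read vectors until four of them have satisfied $x_{i_r}\ge\theta_r$.
\item If $i_r<k-1$, read further vectors until one satisfies $x_{i_r+1}<\theta_r$.
\end{itemize}
Let $N$ be the number of vectors read when they are independent copies of $(x_0^1,\dots,x_{k-1}^1)$. The first step takes at most $6$ readings in expectation. The second takes at most $3$, by the maximality of $i_r$. Hence
\begin{equation}\label{e:N}
\E[N]\le9h .
\end{equation}

\begin{lemma}\label{l:stages}
$\prob(\Aset_g)\le2\sigma\,\prob(N>\lfloor(g-1)/2\rfloor)$ for every $g\ge1$.
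\end{lemma}
\begin{proof}
Let $n=\lfloor(g-1)/2\rfloor$. Give the procedure the slack vectors of frames $2n-1,2n-3,\dots,1$, in this chronological order. They depend on disjoint pairs of frames among $1,\dots,g-1$. So they are i.i.d.\ and jointly independent of $\Oset_g$. By Theorem~\ref{t:overload}, it suffices to show that on $\Aset_g$ the procedure does not finish within these $n$ readings.

On $\Aset_g$ we have $x_j^f\ge\gamma$ for every level $j$ and all $1\le f\le g-1$. By Lemma~\ref{l:excess}(a), no excess increases as time advances through these frames. We claim that if stage $r$ ends with the reading of frame $f$, then
\begin{equation}\label{e:inv}
e_j^f\le(\theta_r-\gamma)^+\qquad\text{for every level }j .
\end{equation}

At the start of stage $r$ every excess is at most $4\theta_r$. This holds by Lemma~\ref{l:excess}(b) for $r=1$, and by induction for $r>1$. Each of the four successful frames of the first step has $x_j\ge\theta_r$ for all $j\le i_r$. By Lemma~\ref{l:excess}(a), the excess of these levels is zero after the fourth such frame, and it stays zero. If $i_r=k-1$, this proves (\ref{e:inv}).

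Otherwise the stage ends at a later frame $f$ with $x_{i_r+1}^f<\theta_r$. Since $e_{i_r}^{f+1}=0$, Lemma~\ref{l:excess}(c) gives $e_{i_r+1}^f=0$. For $j>i_r+1$, Lemma~\ref{l:excess}(b) then gives
\[
e_j^f\le x_{i_r+1}^f-x_j^f\le\theta_r-\gamma .
\]
This proves (\ref{e:inv}).

As $\theta_h\le\gamma$, finishing stage $h$ would force $e^1=0$. This contradicts Lemma~\ref{l:cover}.
\end{proof}

\begin{theorem}\label{t:log}
$\sum_{g\ge1}\prob(\Aset_g)\le36\,\sigma\lceil\log_4(t/\gamma)\rceil$.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:stages}, the sum is at most $4\sigma\sum_{n\ge0}\prob(N>n)=4\sigma\,\E[N]$. Apply (\ref{e:N}).
\end{proof}

\section{Bounding WCDFP}

\subsection{The Upper Bound of WCDFP}

\begin{theorem}\label{t:main}
In the model of Section II, for all integers $1\le\gamma<t\le D_k$,
\begin{equation}\label{e:fine}
\WCDFP_k\le2\rho_t+\min\Big\{2+\frac{6}{1-U},\ \ 36\Big\lceil\log_4\frac t\gamma\Big\rceil\Big\}\,\prob(S(t)>t-\gamma),
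\end{equation}
where the first entry is omitted if $U\ge1$. In particular, (\ref{e:main}) holds.
\end{theorem}
\begin{proof}
By Lemma~\ref{l:cover}, the analyzed job is late with probability at most $\prob(\Oset_0)+\sum_g\prob(\Aset_g)$. Theorems \ref{t:overload}, \ref{t:util} and \ref{t:log} bound this by the right side of (\ref{e:fine}), which depends on neither the job nor the release time pattern.

For (\ref{e:main}), choose $t$ with $\rho_t=\rho$. If $t\le c$, then $\rho=1$ and there is nothing to prove. Otherwise take $\gamma=c$, and use $\prob(S(t)>t-c)\le\rho_t$ and $t\le D_k$.
\end{proof}

Evaluating (\ref{e:fine}) requires only $U$ and the distributions already used to compute $\rho$. No busy-period distribution is needed. Both probabilities may be replaced by upper bounds, such as the Chernoff bounds of \cite{CC}.

With $\gamma=1$, the larger coefficient multiplies only $\prob(S(t)\ge t)$, the probability that the higher-priority demand fills the window by itself. When this product is small compared with $\rho_t$, the bound is close to $2\rho_t$. The coefficient $2$ of $\rho_t$ cannot be lowered: the example of Section III has $\prob(S(4)\ge4)=0$ and $\WCDFP_2\ge2\rho_4-\rho_4^2$.

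\subsection{Further Improvement for Small Task Sets}

For small $k$, the same frames give a bound with better constants. We use the notation of (\ref{e:walk}).

\begin{lemma}\label{l:merge}
For every real $y$, $\prob(H'\le y,\ H+W'\le y)\ge\prob(H\le y)\,\prob(W\le0)$.
\end{lemma}
\begin{proof}
Put $F(y)=\prob(H\le y)$, $R(v)=\prob(W>v)$ and
\[
\Gamma(y,z,v)=\prob\big(H'\le y,\ \max(H,z)+W'>v\big).
\]
We prove, by induction on the number of steps, that for all real $y,z,v$,
\begin{equation}\label{e:sym}
\Gamma(y,z,v)+\Gamma(z,y,v)\le F(y)R(v-y)+F(z)R(v-z).
\end{equation}
The case $y=z=v$ gives $\prob(H'\le y,\ H+W'>y)\le F(y)R(0)$, which is the lemma.

For any fixed number of steps it suffices to treat $y,z\ge0$. Indeed, if both are negative, the left side is $0$. If $z<0\le y$, it equals $\Gamma(y,z,v)\le\Gamma(y,y,v)$, and the case $z=y$ applies. The case $y<0\le z$ is symmetric.
\begin{itemize}
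\item \textbf{Base case.} With no steps, $H=W=0$ and both sides equal $\mathbf 1[z>v]+\mathbf 1[y>v]$.
\item \textbf{Induction step.} Let $s,s'$ be the first steps, and let the subscript $1$ refer to the walks formed by the remaining steps. For $y,z\ge0$, the event $H'\le y$ equals $H_1'\le y-s'$, and $\max(H,z)=s+\max(H_1,z-s)$. Hence
\begin{align*}
\Gamma(y,z,v)&=\E\,\Gamma_1(y-s',\,z-s,\,v-s-s'),\\
\Gamma(z,y,v)&=\E\,\Gamma_1(z-s,\,y-s',\,v-s-s'),
\end{align*}
where $s$ and $s'$ have been exchanged in the second line. By the induction hypothesis, the sum is at most
\[
\E[F_1(y-s')R_1(v-y-s)]+\E[F_1(z-s)R_1(v-z-s')].
\]
Since $s$ and $s'$ are independent, this is the right side of (\ref{e:sym}).\qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{t:small}
In the model of Section II, $\WCDFP_k\le1-(1-\rho)^k$.
\end{theorem}
\begin{proof}
Choose $t$ with $\rho_t=\rho$. We may assume $\rho<1$, so $t\ge2$. Let $q=\prob(S(t)\le t)\ge1-\rho$. Define $b^{k-1}=Q^{k-1}$, and $b^f=\max\{Q^f,\ b^{f+1}+S^f-t\}$ for $1\le f<k-1$. Since $Z_0=0$ and $S^f-t\le Q^f$, Lemma~\ref{l:backlog}(iii) gives $Z_i^{k-i}\le b^{k-i}$ for $i=1,\dots,k-1$. In particular $Z^1\le b^1$.

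We claim that $\prob(b^f\le y)\ge q^{k-1-f}\prob(Q^f\le y)$ for all $y$. This is clear for $f=k-1$. For smaller $f$, the variable $b^{f+1}$ is independent of frame $f$. Conditioning on that frame, and then applying Lemma~\ref{l:merge} to the walks from the proof of Theorem~\ref{t:overload}, gives
\[
\prob(b^f\le y)\ge q^{k-2-f}\,\prob(Q^f\le y,\ Q^{f+1}+S^f-t\le y)\ge q^{k-1-f}\,\prob(Q^f\le y).
\]
Finally condition on frame $0$ and on $\C_k$. By Lemma~\ref{l:backlog}(iv) and Theorem~\ref{t:overload}, the deadline is met with probability at least
\[
\prob(b^1+V^0+\C_k\le t)\ge q^{k-2}(1-\prob(\Oset_0))\ge(1-\rho)^k.\qedhere
\]
\end{proof}

\section{Evaluations}

We evaluate the bounds on two explicit families of task sets. No numerical experiments are reported.

\subsection{Comparison with the Exact WCDFP}

\begin{theorem}\label{t:lower}
For every $k\ge3$ and $0<p\le1/(8k+20)$, there is a set of $k$ implicit-deadline tasks, with a priority order, such that
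\[
\rho=p,\qquad U\le1-\frac1{8k+20},\qquad \frac{D_k}{c}\le4^k,\qquad
\WCDFP_k=1-(1-\rho)^k\ge\frac{k\rho}2 .
\]
\end{theorem}
\begin{proof}
Let $G=2^{k-2}$ and $P=(2k+4)G$. Task $\tau_1$ has period $P+G$. Its execution time is $P+G$ (\emph{long}) with probability $p$, and $P/2$ otherwise. All other tasks have period $P$, and
\[
\C_2=(k+1)G,\qquad \C_i=2^{k-i}\quad(3\le i<k),\qquad \C_k=2 .
\]
The execution times of $\tau_2,\dots,\tau_k$ add up to $P/2$. So $\rho_t=1$ for $t<P$, and $\rho_P=p$. Moreover $D_k/c=(k+2)2^{k-2}\le4^k$ and
\[
U\le p+\frac{k+2}{2k+5}+\frac12=1+p-\frac1{4k+10}\le1-\frac1{8k+20}.
\]

Call $[rP,(r+1)P)$ round $r$, for $0\le r\le k$. In round $r$, release $\tau_1$ at offset $(r+2)G\le P/2$, and release $\tau_i$ at offset $2^{k-i}$ for $2\le i<k$.

First, \emph{in every round, level $i$ occupies the offsets $[2^{k-i},P)$, for $2\le i<k$.} Task $\tau_1$ takes at least $P/2$ of the offsets $[G,P)$. This leaves at most $\C_2$ of them, which $\tau_2$ takes. For $i\ge3$, the job of $\tau_i$ is pending throughout the offsets $[2^{k-i},2^{k-i+1})$, so the claim follows by induction.

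Second, \emph{a long job in round $r<k$ makes level $k-1$ occupy all of rounds $r+1,\dots,\min(r+k-1,k)$.} The long job runs beyond offset $2G$ of round $r+1$, so that round is full. The next job of $\tau_1$ takes at least $P/2$ further slots of it. The job of $\tau_2$ released in round $r+1$ thus receives at most $\C_2-G$ slots there, and is pending throughout the first $G$ slots of round $r+2$. By the first claim, level $2$ occupies all of round $r+2$, if $r+2\le k$. Now let $3\le i<k$ and $r+i\le k$, and suppose level $i-1$ occupies round $r+i-1$. The job of $\tau_i$ released there receives no service in that round. It is therefore pending throughout the first $2^{k-i}$ slots of round $r+i$, so level $i$ occupies all of round $r+i$.

Release $\tau_k$ at offset $1$ of round $k-1$. By the first claim, it can execute only at that offset and at offset $0$ of round $k$, and it needs both slots. By the second claim, a long job in any of the rounds $0,\dots,k-1$ takes one of them away. Hence $\WCDFP_k\ge1-(1-p)^k\ge kp-(kp)^2/2\ge kp/2$. Theorem~\ref{t:small} gives the equality.
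\end{proof}

Consider all task sets with $k\le K_1$, $U\le1-1/K_2$ and $\log_4(D_k/c)\le K_3$, and suppose $K=\min(K_1,K_2,K_3)\ge44$. By Theorems \ref{t:main} and \ref{t:small}, they all satisfy $\WCDFP_k=O(K)\rho$. Theorem~\ref{t:lower} with $k=\lfloor(K-20)/8\rfloor$ gives one with $\WCDFP_k=\Omega(K)\rho$. So the best correction factor for this class is $\Theta(K)$. The priority order in the construction is not rate-monotonic, and we do not claim that the dependence on $U$ is optimal under rate-monotonic priorities.

\subsection{Comparison with Existing Bounds}

The new bounds are not smaller than the earlier ones on every task set, and in practice one would take the minimum. However, none of the three earlier bounds satisfies a guarantee like (\ref{e:main}).

\begin{theorem}
Fix $0<p\le1/16$. There are rate-monotonic implicit-deadline task sets, indexed by $L\ge1$, with $k=3$, $U\le3/4$ and $D_3/c=4$, for which the following holds as $L\to\infty$. The value $\rho$ tends to $p$, while the Carry-in, Inflation and Busy-period bounds are all at least $1-o(1)$.
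\end{theorem}
\begin{proof}
Let $T_1=4$, with $\C_1$ uniform on $\{1,3\}$. Let $T_2=T_3=16L$ and $\C_3=4L$. Let $\C_2$ be $16L$ with probability $p$ and $3L$ otherwise. Then $U\le\frac12+\frac3{16}+p\le\frac34$. Every $\rho_t$ is at least $p$, and Hoeffding's inequality gives $\rho_{16L}\le p+e^{-L/8}$. For $t\le16L$ put $n=\lceil t/4\rceil\le4L$.

\emph{Carry-in} counts two jobs of $\tau_2$. By Hoeffding's inequality, $n$ jobs of $\tau_1$ add up to at least $2n-L$ with probability at least $1-e^{-L/8}$. The demand is then at least $9L+2n>4n\ge t$.

\emph{Inflation} selects the $n$ largest of at least $n+4L$ copies of $\C_1$. With probability at least $1-e^{-L/16}$, at least $n-L/2$ of the copies equal $3$. The demand is then at least $3n-L+7L>4n\ge t$.

\emph{Busy-period.} If the first job of $\tau_2$ is long, the synchronous demand up to time $u$ is at least $20L+u/4$, which exceeds $u$ for all $u\le26L$. Hence $\beta_{1j}\ge p$ for all $j\le2L$, and $2L\le N_1$. Since also $\rho\ge p$, the right side of (\ref{e:old}) is at least $1-(1-p)^{2L}$.
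\end{proof}

On these task sets, (\ref{e:main}) gives at most $28p+o(1)$ and Theorem~\ref{t:small} gives at most $3p+o(1)$, where $p$ can be arbitrarily small.

\section{Related Work}

Probabilistic analyses based on the critical instant were developed using convolution \cite{MC} and concentration inequalities \cite{CC,vdB18}. Their common premise was refuted in \cite{CGBC}. That paper and \cite{LJMYG} are the closest to ours. The approach of multiplying $\rho$ instead of enlarging the workload is due to \cite{LJMYG}. That paper also exploits the independence of the jobs released before and after a given time, as Lemmas \ref{l:nu} and \ref{l:stages} do.

Takahashi, Yano and Azumi \cite{TYA} speed up the convolutions in the Carry-in bound without changing the bound itself. Zagalo et al.\ \cite{ZABC} study fixed-priority systems of mean utilization below one, and approximate their response-time distributions by heavy-traffic limits. Other work treats Monte Carlo estimation \cite{BBB}, EDF scheduling \cite{vdB21} and dependent execution times \cite{CTA}. Our proofs require fixed priorities and independence.

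\section{Conclusions}

For constrained-deadline sporadic tasks on one processor, with fixed priorities, independent execution times and abortion of late jobs, the critical-instant value $\rho$ becomes safe after multiplication by $O(1/(1-U))$ when $U<1$, or by $O(1+\log(D_k/c))$ in general. Neither factor depends on the number of tasks, and both have the optimal order. The best constants remain open. So does the question whether $\rho$ can be replaced by the probability that the synchronous demand exceeds $t$ for all $t\le D_k$ simultaneously.

\end{document}
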